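# When the minority acts as a tilt: sharp stereotype gaps without curvature bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachoc, Bolte, Boustany and Loubes proved that the critical points of a loss $L=L_1+L_0$ are paired with those of its strongly Morse majority part $L_1$, provided both Hessians are Lipschitz and the minority part $L_0$ is small in $C^2$. We show that a bound on the minority gradients is enough for every critical point of $L_1$ to persist, with its Morse index. The admissible size of $L_0$, the displacement and the curvature threshold for uniqueness that we obtain are all optimal. The proof rests on a general principle: a region that remains isolating under all *linear* perturbations of slope at most $\tau$ yields Morse inequalities for all $\tau$-*Lipschitz* perturbations. This principle needs neither nondegeneracy nor differentiability, so it covers manifolds of critical points and ReLU networks.

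## 1 Introduction

When one group dominates a training set, the loss splits as $L=L_1+L_0$, with a large majority term and a small minority term. In the terminology of [1], critical points of $L_1$ are *stereotypical predictions* and critical points of $L$ are *representative predictions*. The distance between them is the *stereotype gap*. A small gap means that a model which ignores the minority is hard to tell from one which does not.

The main theorem of [1] bounds this gap through the Newton–Kantorovich theorem. It assumes that $L_1$ is strongly Morse with constants $(c,\delta)$, that both Hessians are $M$-Lipschitz, and that the gradient and Hessian of $L_0$ are bounded by a number
$$\tau<\min\{c/2,\ \delta/8,\ \delta^2/(32M)\}.$$
It then gives an index-preserving pairing with gap at most $4\tau/\delta$.

These assumptions are demanding in learning problems. A few samples can create a large curvature, overparameterized losses are not Morse, and ReLU losses have no Hessian. We determine what survives when only the gradients of $L_0$ are controlled.

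**Contributions.**

— For a strongly Morse $L_1$, the condition $\tau\le c$ on the minority gradients suffices. The critical points of $L$ form nonempty clusters, one for each stereotype and within $\tau/\delta$ of it, and each cluster inherits the index of its stereotype (Theorem 1). The constant $M$ disappears, and $L_0$ may be merely Lipschitz.

— A cluster is a single point as soon as the ratio of minority to majority curvature is below $1$ on that cluster. All these constants are optimal, and we find exactly which index counts a nondegenerate cluster can have (Proposition 1).

— We remove the Morse and smoothness assumptions on both losses. It is enough to test $L_1$ against linear perturbations (Theorem 2). Łojasiewicz inequalities then give explicit bounds, and a Hölder gap for ReLU networks (Corollary 2).

**Related literature.** Besides [1], the closest result is Theorem 2 of Mei, Bai and Montanari [17] on empirical and population risks. Their pairing uses gradients within $c/2$ and Hessians within $\delta/2$ of each other, and their distance estimate uses a third-derivative bound. Li, Tang and Wakin [15] allow degenerate saddles, but pair only local minimizers and still need close Hessians.

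Persistence under *sufficiently small* $C^1$ or Lipschitz perturbations is classical [4, 7, 10, 13]; see [16, 19] for recent work. Our contribution is the admissible size: the reduction to linear perturbations, and the optimal threshold that follows for saddles of every index. Degree theory cannot give this, since it only sees the parity of the index. Indeed, for gradient fields on a ball that do not vanish on its boundary, the degree is the only homotopy invariant [20].

Several tools are borrowed. Path lifting comes from global inversion theory [21]. The doubling of variables is the composition formula for generating functions [5, 22], and the separation of time scales is in the spirit of [8]. Conley indices of nonsmooth systems appear in [14]. The last step in the proof of Theorem 2 uses an energy estimate of Gromoll–Meyer type [12].

**Notations.** They are collected in Appendix A.1.

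## 2 Predictions under a bound on the minority gradients

### 2.1 The setting

Given $n$ samples with individual losses $\ell_i:\mathbb R^d\to\mathbb R$ and group labels $A_i\in\{0,1\}$, set
$$L_j=\frac1n\sum_{i:\,A_i=j}\ell_i\quad(j=0,1),\qquad L=L_1+L_0 .$$
The results below use only the decomposition $L=L_1+L_0$. All functions are locally Lipschitz, $\partial$ is the Clarke subdifferential, and $\operatorname{crit}G=\{\theta:0\in\partial G(\theta)\}$.

Fix $\tau>0$ and let $L_1$ be $C^2$. The *sheet* $\Sigma(\hat\theta_1)$ of a point $\hat\theta_1\in\operatorname{crit}L_1$ is the connected component of $\{\|\nabla L_1\|\le\tau\}$ that contains it. Its *cluster* is
$$\mathcal C(\hat\theta_1)=\operatorname{crit}L\cap\Sigma(\hat\theta_1).$$

### 2.2 Perturbation results for strongly Morse losses

**Theorem 1 (First-order imbalance and critical points).** *Let $L_1$ be $C^2$, let $L_0$ be locally Lipschitz, and let $K\subset\mathbb R^d$ be closed. Assume that there are $c,\delta,\tau>0$ with the following properties.*

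- *Strong Morse property: for all $\theta\in K$,*
$$\|\nabla L_1(\theta)\|\le c\ \Longrightarrow\ \sigma_{\min}(\nabla^2L_1(\theta))\ge\delta. \tag{1}$$
- *Bound on the minority gradients:*
$$\partial L_0(\theta)\subset B(0,\tau)\ \text{ for all }\theta\in K,\qquad\text{and}\qquad\tau\le c. \tag{2}$$
- *Margin:*
$$\operatorname{dist}(\theta,\operatorname{bdry}K)>\tau/\delta\quad\text{for all }\theta\in(\operatorname{crit}L_1\cup\operatorname{crit}L)\cap K. \tag{3}$$

*Then the clusters $\mathcal C(\hat\theta_1)$, for $\hat\theta_1\in\operatorname{crit}L_1\cap K$, are nonempty compact sets that partition $\operatorname{crit}L\cap K$, and*
$$\mathcal C(\hat\theta_1)\subset B(\hat\theta_1,\tau/\delta).$$
*Moreover, let $\hat\theta_1$ have index $k$ and write $\mathcal C=\mathcal C(\hat\theta_1)$.*

*(i) If $k=0$, then $\mathcal C$ contains a local minimizer of $L$.*

*(ii) If $L_0$ is $C^2$ near $\mathcal C$, then some $\hat\theta\in\mathcal C$ satisfies $\operatorname{ind}\hat\theta\le k\le\operatorname{ind}\hat\theta+\operatorname{nul}\hat\theta$.*

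*(iii) If in addition all points of $\mathcal C$ are nondegenerate, then*
$$\sum_{\hat\theta\in\mathcal C}T^{\operatorname{ind}\hat\theta}=T^k+(1+T)Q(T)\quad\text{for some }Q\in\mathbb N[T]. \tag{4}$$

*(iv) If $L_0$ is $C^2$ near $\mathcal C$ and*
$$\Delta(\theta):=\frac{\sigma_{\max}(\nabla^2L_0(\theta))}{\sigma_{\min}(\nabla^2L_1(\theta))}<1\quad\text{for all }\theta\in\mathcal C,$$
*then $\mathcal C$ is a single nondegenerate point of index $k$.*

**Corollary 1 (Distances between critical sets).** *In the setting of Theorem 1, if $\operatorname{crit}L_1\cap K\neq\emptyset$, then*
$$\operatorname{dist}_H(\operatorname{crit}L_1\cap K,\ \operatorname{crit}L\cap K)\le\tau/\delta .$$
*If moreover $L_0$ is $C^2$ and $\Delta<1$ on $\operatorname{crit}L\cap K$, the two sets are in an index-preserving bijection that moves points by at most $\tau/\delta$. In particular, the local minimizers are paired.*

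**Comments on Theorem 1 and Corollary 1.** The comparison with [1] is as follows.

| | Theorem 1 of [1] | Theorem 1 above |
|---|---|---|
| Regularity of $L_1$ | $M$-Lipschitz Hessian | $C^2$ |
| Regularity of $L_0$ | $M$-Lipschitz Hessian | Lipschitz |
| Gradient bound | $\tau<\min\{c/2,\delta/8,\delta^2/(32M)\}$ | $\tau\le c$ |
| Hessian of $L_0$ | norm at most $\tau$ on $K$ | no bound; $\Delta<1$ on $\mathcal C$ for uniqueness |
| Margin | at least $6\tau/\delta$ | more than $\tau/\delta$ |
| Gap | $4\tau/\delta$ | $\tau/\delta$ |

The theorem of [1] is a special case. Its assumptions imply (1)–(3) and $\Delta<1/8$ on the clusters, so Corollary 1 gives the pairing. Its uniqueness statement follows too. On the ball of radius $4\tau/\delta$ around either member of a pair, $\nabla^2L_1$ and $\nabla^2L$ stay within $4M\tau/\delta+\tau<\delta/4$ of the value of $\nabla^2L_1$ at the center. Hence both gradients are injective there.

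Without $M$, uniqueness has to be expressed through sheets rather than balls. For example, $L_1(\theta)=-\cos(\lambda\theta)/\lambda$ satisfies (1) with $c=1/2$ and $\delta=1$ for every $\lambda\ge2$, while its critical points are only $\pi/\lambda$ apart.

**Proposition 1 (Optimality).**

*(a) For every $\tau>c$, there are losses satisfying the other assumptions of Theorem 1 such that $L_1$ has a critical point and $L$ has none.*

*(b) The gap $\tau/\delta$ is attained, and the margin in (3) cannot be replaced by a smaller number.*

*(c) Statement (iv) fails if $\Delta<1$ is replaced by $\Delta\le1$.*

*(d) Let $L_1,K,c,\delta,\tau$ satisfy the assumptions of Theorem 1 with zero minority loss, and let $\hat\theta_1\in\operatorname{crit}L_1\cap K$. For every $Q\in\mathbb N[T]$ of degree at most $d-1$, there is a $C^2$ loss $L_0$ satisfying (2) and (3) for which $\mathcal C(\hat\theta_1)$ is nondegenerate and (4) holds with this $Q$.*

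The left side of (4) has degree at most $d$. Hence (4) describes exactly the possible index counts of a nondegenerate cluster.

### 2.3 A machine learning view

Suppose that the minority has $n_0$ samples, each with a loss that is $\Gamma$-Lipschitz near $K$. Then we may take $\tau=\Gamma n_0/n$. Under (1) and (3),
$$\frac{n_0}{n}\le\frac c\Gamma\quad\Longrightarrow\quad\text{stereotype gap}\le\frac{\Gamma}{\delta}\cdot\frac{n_0}{n},$$
however curved the minority losses are. The ratio $\Delta$, singled out in [1], is thus needed only to ensure that a stereotype has a *single* representative. A strongly curved minority can split a stereotype into many predictions, but it can neither remove it nor move it farther.

## 3 Degenerate and nonsmooth losses

### 3.1 Isolation under tilts

A *tilt* of $G$ is a function $G-\langle y,\cdot\rangle$. Let $\tau\ge0$. We call a compact set $N$ **$\tau$-isolating for $G$** if, for every *constant* vector $y\in B(0,\tau)$, every solution $z:\mathbb R\to N$ of
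$$\dot z(t)\in y-\partial G(z(t))\quad\text{for a.e. }t \tag{5}$$
stays in $\operatorname{int}N$.

Such a set has a *Conley polynomial* $P(G,N)\in\mathbb N[T]$, defined in Appendix A.3. It equals $T^k$ when $G$ is $C^2$ and its only critical point in $N$ is nondegenerate of index $k$. For a connected Morse–Bott manifold of index $k$, it is $T^k$ times the mod 2 Poincaré polynomial of the manifold.

**Example 1 (Tilts are easier than arbitrary forcing).** Let $G=(\theta_1^2-\theta_2^2)/2$ on $\mathbb R^2$. The only bounded solution of (5) is the equilibrium, so every centered disc of radius larger than $\tau$ is $\tau$-isolating. In contrast, the curve
$$z(t)=\tau\big(\min(1,e^{-t}),\ \min(1,e^{t})\big)$$
satisfies $\|\dot z+\nabla G(z)\|=\tau$ almost everywhere. It lies in the disc of radius $\sqrt2\,\tau$ and touches its boundary. Treating $\nabla L_0$ as an arbitrary forcing term therefore requires a strictly stronger hypothesis.

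### 3.2 From linear to Lipschitz perturbations

For a compact set $N$, put
$$\mathcal C=\operatorname{crit}L\cap\operatorname{int}N,\qquad Z=\{\theta\in\operatorname{int}N:\ 0\in\partial L_1(\theta)+\partial L_0(\theta)\}.$$
Then $\mathcal C\subset Z$, with equality if one of the two losses is $C^1$.

**Theorem 2 (The minority acts as a tilt).** *Let $L_1$ and $L_0$ be locally Lipschitz. Assume that $N$ is $\tau$-isolating for $L_1$ and that $L_0$ is $\tau$-Lipschitz on $N$. Write $P(L_1,N)=\sum_kb_kT^k$. Then $\mathcal C$ and $Z$ are compact, $\operatorname{dist}(0,\partial L_1)\le\tau$ on $Z$, and the following hold.*

*(i) If $b_k\ne0$, then $\mathcal C\neq\emptyset$. If in addition $L$ is $C^2$ near $\mathcal C$, some $\hat\theta\in\mathcal C$ satisfies $\operatorname{ind}\hat\theta\le k\le\operatorname{ind}\hat\theta+\operatorname{nul}\hat\theta$.*

*(ii) If $L$ is $C^2$ near $\mathcal C$ and all points of $\mathcal C$ are nondegenerate, then*
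$$\sum_{\hat\theta\in\mathcal C}T^{\operatorname{ind}\hat\theta}=P(L_1,N)+(1+T)Q(T)\quad\text{for some }Q\in\mathbb N[T].$$

*(iii) Assume that $L$ is path differentiable and that $Z$ is a disjoint union of compact sets $Z_1,\dots,Z_r$, on each of which $L$ is constant. Let $W_i\subset\operatorname{int}N$ be pairwise disjoint compact neighborhoods of the $Z_i$. Then each $W_i$ is $0$-isolating for $L$, and*
$$\sum_{i=1}^rP(L,W_i)=P(L_1,N)+(1+T)Q(T)\quad\text{for some }Q\in\mathbb N[T].$$

*The assumptions of (iii) always hold when $L_1$ and $L_0$ are semialgebraic.*

**Comments on Theorem 2.** We do not claim that $N$ is isolating for the gradient flow of $L$. The proof works instead with
$$L_1(z)+\langle y,x-z\rangle+L_0(x),$$
which has the same critical points as $L$ when the losses are smooth. For a suitable metric on $\mathbb R^{3d}$, the multiplier $y$ moves slowly along bounded gradient curves and stays close to $B(0,\tau)$. The variable $z$ then sees only an almost constant tilt of $L_1$.

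Theorem 1 follows because each tilt of $L_1$ has exactly one critical point in each sheet.

### 3.3 Explicit bounds from Łojasiewicz inequalities

Write $m(\theta)=\operatorname{dist}(0,\partial L_1(\theta))$.

**Corollary 2 (Stereotype gap without the Morse property).** *Let $L_1$ be path differentiable, let $S$ be a nonempty compact set, and let $N=S+B(0,R)$. Assume that there are $v\in\mathbb R$ and nondecreasing functions $a,b$ such that*
$$\operatorname{dist}(\theta,S)\le a(m(\theta)),\qquad|L_1(\theta)-v|\le b(m(\theta))\qquad\text{for all }\theta\in N. \tag{6}$$
*If $\tau>0$ satisfies*
$$a(\sqrt2\,\tau)+b(\sqrt2\,\tau)/\tau<R, \tag{7}$$
*then $N$ is $\tau$-isolating for $L_1$. Hence Theorem 2 applies to every $L_0$ that is $\tau$-Lipschitz on $N$, and $\mathcal C$ lies within $a(\tau)$ of $S$.*

*If $L_1$ is semialgebraic and $S$ is a compact connected component of $\operatorname{crit}L_1$, then for small $R$ condition (6) holds with $a(s)=Cs^\mu$ and $b(s)=Cs^{1+\nu}$, for some $C,\mu,\nu>0$. In particular, (7) holds for all small $\tau$.*

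**Example 2.** (a) Near a compact connected Morse–Bott manifold, Taylor's formula gives (6) with $a(s)=s/\delta$ and $b(s)=s^2/(2\delta)$ for some $\delta>0$. Condition (7) reads $(1+\sqrt2)\tau/\delta<R$, and the gap is again $\tau/\delta$. Here the gap is necessarily one-sided: a small nonzero tilt of $(\|\theta\|^2-1)^2$ leaves only two critical points near the unit sphere.

(b) A ReLU network with square or hinge loss is semialgebraic in its weights. If weight decay is counted in $L_1$, every component of $\operatorname{crit}L_1$ is compact, because $L_1$ is coercive and constant on it. For small $\tau$, each component with a nonzero Conley polynomial therefore has a representative prediction within $C\tau^\mu$.

## 4 Conclusion

— For a strongly Morse majority loss, the gradients of the minority alone control the existence, position and index of representative predictions. The threshold $\tau\le c$ and the gap $\tau/\delta$ are optimal.

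— Curvature enters only through uniqueness, with the optimal threshold $\Delta<1$.

— For degenerate or nonsmooth losses, it is enough to study the tilts of the majority loss. We do not claim that isolation under tilts is necessary, or that the constants in (7) are optimal.

## A Notations and auxiliary results

### A.1 Notations

$B(\theta,r)$ is the closed Euclidean ball and $\operatorname{dist}_H$ is the Hausdorff distance. We set $\operatorname{dist}(\cdot,\emptyset)=\infty$. The symbols $\sigma_{\min},\sigma_{\max}$ denote extreme singular values. At a critical point, $\operatorname{ind}$ and $\operatorname{nul}$ are the numbers of negative and zero eigenvalues of the Hessian. $\mathbb N[T]$ is the set of polynomials with nonnegative integer coefficients.

We use the following facts from [6].

- The map $\partial G$ is upper semicontinuous, with nonempty compact convex values. In particular $\operatorname{dist}(0,\partial G)$ is lower semicontinuous.
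- We have $\partial(G+H)\subset\partial G+\partial H$, with equality if $G$ is $C^1$.
- If $\partial G\subset B(0,\tau)$ on a convex set, then $G$ is $\tau$-Lipschitz there. The converse holds on open sets.

For $\eta>0$, define the convex set
$$\partial^\eta G(\theta)=\overline{\operatorname{conv}}\,\partial G(B(\theta,\eta))+B(0,\eta).$$
If $G_\epsilon$ is the convolution of $G$ with a smooth probability density supported in $B(0,\epsilon)$, then $\nabla G_\epsilon(\theta)\in\overline{\operatorname{conv}}\,\partial G(B(\theta,\epsilon))$. By upper semicontinuity and convexity, if $\theta_n\to\theta$, $\eta_n\to0$ and $\xi_n\in\partial^{\eta_n}G(\theta_n)$, then
$$\operatorname{dist}(\xi_n,\partial G(\theta))\to0. \tag{8}$$

The function $G$ is *path differentiable* if, for every Lipschitz curve $z$ and almost every $t$,
$$\tfrac{d}{dt}G(z(t))=\langle\xi,\dot z(t)\rangle\quad\text{for all }\xi\in\partial G(z(t)).$$
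This holds for $C^1$ functions and for locally Lipschitz semialgebraic functions [3, 11].

### A.2 The Conley index

Let $V$ be a locally Lipschitz vector field and $\mathcal X$ a compact set. Write $\operatorname{Inv}\mathcal X$ for the union of the complete orbits contained in $\mathcal X$. The set $\mathcal X$ is *isolating* if $\operatorname{Inv}\mathcal X\subset\operatorname{int}\mathcal X$. In that case, let $\pi(V,\mathcal X)\in\mathbb N[T]$ be the mod 2 Poincaré polynomial of the Conley index. It depends only on the flow near $\operatorname{Inv}\mathcal X$, and it has the following properties [7, 9].

- **(C1) Continuation.** If $\mathcal X$ is isolating for each member of a continuous family of flows indexed by $[0,1]$, then $\pi$ is constant along the family.
- **(C2) Products.** The polynomial is multiplicative for product flows. A hyperbolic equilibrium with $k$ unstable directions has polynomial $T^k$.
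- **(C3) Morse relation.** Let $M_1,\dots,M_r\subset\operatorname{Inv}\mathcal X$ be disjoint compact invariant sets. Suppose that every complete orbit in $\mathcal X$ either lies in some $M_i$ or runs from some $M_i$ to some $M_j$ with $j<i$. Then the $M_i$ are isolated, and the sum of their polynomials is $\pi(V,\mathcal X)+(1+T)Q$ with $Q\in\mathbb N[T]$.

### A.3 Two lemmas on isolation

**Lemma 1 (Isolation is robust).** *Let $N$ be $\tau$-isolating for $G$. There is $\eta\in(0,1]$ with the following property. If $y\in B(0,\tau)$ and a Lipschitz curve $z:[-1/\eta,1/\eta]\to N$ satisfies $\dot z\in y-\partial^\eta G(z)$ almost everywhere, then $z(0)\in\operatorname{int}N$.*

*Proof.* Otherwise there are $\eta_n\to0$, vectors $y_n\in B(0,\tau)$ and corresponding curves $z_n$ with $z_n(0)\in\operatorname{bdry}N$. The curves are equi-Lipschitz. Along a subsequence, $y_n\to y$ and $z_n\to z$ locally uniformly, where $z:\mathbb R\to N$ and $z(0)\in\operatorname{bdry}N$.

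Fix $\epsilon>0$ and a time $t$ at which $z$ is differentiable. By (8), for large $n$ and almost every $t'$ near $t$, the vector $\dot z_n(t')$ lies in the closed convex set $y-\partial G(z(t))+B(0,\epsilon)$. So do the short difference quotients at $t$ of $z_n$, and hence those of $z$. Thus $z$ solves (5), a contradiction. ∎

Apply the lemma with $y=0$. The set $N$ is then isolating for every locally Lipschitz field $V$ such that $V\in-\partial^\eta G$ on $N$. These fields form a convex set, which contains $-\nabla G_\epsilon$ for $\epsilon\le\eta$, and contains $-\nabla G$ if $G$ is $C^2$. By (C1) they all have the same polynomial $\pi(V,N)$. **This is the definition of $P(G,N)$.**

**Lemma 2 (A single critical value).** *Let $G$ be path differentiable and $W$ compact. If $G$ is constant on $\operatorname{crit}G\cap W$, then every solution $z:\mathbb R\to W$ of $\dot z\in-\partial G(z)$ is constant and equal to a critical point.*

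*Proof.* Almost everywhere, $\frac d{dt}G(z)=-\|\dot z\|^2$. Since $G$ is bounded on $W$, we get $\int_{\mathbb R}\|\dot z\|^2<\infty$. Hence $z$ accumulates at critical points both as $t\to-\infty$ and as $t\to+\infty$. The monotone function $G\circ z$ therefore has the same limit at both ends, which forces $\dot z=0$. ∎

## B Proofs

We prove Theorem 2 first, since Theorem 1 relies on it.

### B.1 Proof of Theorem 2

**Step 1: extension and smoothing.** The function
$$\bar L_0(\theta)=\min_{u\in N}\big(L_0(u)+\tau\|\theta-u\|\big)$$
is $\tau$-Lipschitz on $\mathbb R^d$ and equals $L_0$ on $N$. Put $\bar L=L_1+\bar L_0$.

Suppose that $\theta\in N$ and $0\in\partial L_1(\theta)+\partial\bar L_0(\theta)$. Then $\partial L_1(\theta)$ contains some $y\in B(0,\tau)$. The constant curve $\theta$ solves (5) for $G=L_1$, so $\theta\in\operatorname{int}N$. Consequently
$$Z=\{\theta\in N:0\in\partial L_1(\theta)+\partial\bar L_0(\theta)\},\qquad\mathcal C=\operatorname{crit}\bar L\cap N .$$
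Both sets are compact, and $\operatorname{dist}(0,\partial L_1)\le\tau$ on $Z$.

Take $\eta$ from Lemma 1 for $G=L_1$, and take $\epsilon_n\to0$ with $\epsilon_n\le\eta$. Set
$$f_n=(L_1)_{\epsilon_n},\qquad g_n=(\bar L_0)_{\epsilon_n}+\langle e_n,\cdot\rangle,\qquad h_n=f_n+g_n=\bar L_{\epsilon_n}+\langle e_n,\cdot\rangle .$$
By Sard's theorem, we can choose $e_n\to0$ with $\|e_n\|\le\eta/4$ so that every $h_n$ is Morse. Note that $\|\nabla g_n\|\le\tau+\|e_n\|$ everywhere. By (8) applied to $\bar L$,
$$\text{every accumulation point of a sequence }\theta_n\in\operatorname{crit}h_n\cap N\text{ lies in }\mathcal C. \tag{9}$$

**Step 2: the doubled system.** Choose $R_0$ with $N\subset B(0,R_0)$, and put $\rho=\tau+\eta/2$. Fix $\omega>0$, independent of $n$, such that
$$\omega R_0\le\eta/4,\qquad2\omega\rho/\eta\le\eta/2 .$$
For $s\in[0,1]$, consider on $\mathbb R^{3d}$ the function
$$F_s(z,y,x)=f_n(z)+\langle y,x-sz\rangle+s\,g_n(x)$$
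and the system
$$\dot z=sy-\nabla f_n(z),\qquad\dot y=\omega^2(sz-x),\qquad\dot x=-y-s\nabla g_n(x). \tag{10}$$
This is the negative gradient flow of $F_s$ for the metric $\|dz\|^2+\omega^{-2}\|dy\|^2+\|dx\|^2$.

In the variables $p=y+\omega x$ and $q=y-\omega x$, the last two equations become
$$\dot p=-\omega(p-u_+),\qquad\dot q=\omega(q-u_-),\qquad u_\pm=s\big(\pm\omega z-\nabla g_n(x)\big).$$
Consider a bounded complete solution with $z(t)\in N$ for all $t$. Then $\|u_\pm\|\le\omega R_0+\tau+\eta/4\le\rho$. By boundedness and variation of constants,
$$p(t)=\int_{-\infty}^t\omega e^{-\omega(t-t')}u_+(t')\,dt',\qquad q(t)=\int_t^{\infty}\omega e^{\omega(t-t')}u_-(t')\,dt' .$$
Both kernels have integral one. Since $y=(p+q)/2$, we obtain
$$\|p\|\le\rho,\qquad\|q\|\le\rho,\qquad\|y\|\le\rho,\qquad\|\dot y\|\le2\omega\rho . \tag{11}$$

**Step 3: an isolating set.** Let
$$\mathcal X=\{(z,y,x):\ z\in N,\ \|p\|\le\rho+1,\ \|q\|\le\rho+1\}.$$
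Take a complete orbit of (10) in $\mathcal X$, and let $y_0$ be the projection of $sy(0)$ onto $B(0,\tau)$. By (11), for $|t|\le1/\eta$,
$$\|sy(t)-y_0\|\le\eta/2+2\omega\rho/\eta\le\eta .$$
Hence $\dot z\in y_0-\partial^\eta L_1(z)$ on that interval, and Lemma 1 gives $z(0)\in\operatorname{int}N$. The origin of time is arbitrary. Together with (11), this shows that $\mathcal X$ is isolating for every $s\in[0,1]$.

At $s=0$ the system decouples into $\dot z=-\nabla f_n(z)$, $\dot p=-\omega p$ and $\dot q=\omega q$. By (C1) and (C2), the polynomial of $\mathcal X$ at $s=1$ is therefore
$$T^d\,P(L_1,N). \tag{12}$$

**Step 4: proof of (i) and (ii).** At $s=1$, the equilibria in $\mathcal X$ are exactly the points $(z,-\nabla g_n(z),z)$ with $z\in\operatorname{crit}h_n\cap N$. These points do belong to $\mathcal X$, by (11).

At such a point, write $H_1=\nabla^2f_n(z)$ and $H_0=\nabla^2g_n(z)$. The Hessian form of $F_1$ in the direction $(u,y',u+w)$ is
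$$\langle H_1u,u\rangle+2\langle y',w\rangle+\langle H_0(u+w),u+w\rangle=\langle(H_1+H_0)u,u\rangle+\langle y'',w\rangle,$$
where $y''=2y'+2H_0u+H_0w$. The triple $(u,y'',w)$ is a system of linear coordinates. The form is thus nondegenerate, with index $d+\operatorname{ind}z$, where the index of $z$ is taken for $h_n$.

Order these finitely many equilibria by the value of $F_1$ and apply (C3) with (12). The remainder $(1+T)Q$ is divisible by $T^d$, hence so is $Q$. Dividing by $T^d$ gives
$$\sum_{z\in\operatorname{crit}h_n\cap N}T^{\operatorname{ind}z}=P(L_1,N)+(1+T)Q_n(T),\qquad Q_n\in\mathbb N[T]. \tag{13}$$

If $b_k\neq0$, then (13) provides a critical point $\theta_n\in N$ of $h_n$ with index $k$. By (9), a subsequence converges to some $\hat\theta\in\mathcal C$. If $L$ is $C^2$ near $\mathcal C$, then $h_n\to L$ in $C^2$ on a neighborhood of $\mathcal C$. The matrix $\nabla^2L(\hat\theta)$ is then a limit of matrices with $k$ negative and $d-k$ positive eigenvalues. This proves (i).

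Under the assumptions of (ii), $\mathcal C$ is finite. By $C^2$ convergence and the inverse function theorem, for large $n$ the function $h_n$ has exactly one critical point near each point of $\mathcal C$, with the same index. By (9) it has no other in $N$. Thus (13) gives (ii).

**Step 5: proof of (iii).** Let $v_i$ be the value of $L$ on $Z_i$. Since $\operatorname{crit}L\cap W_i\subset Z_i\subset\operatorname{int}W_i$, Lemma 2 shows that $W_i$ is $0$-isolating for $L$.

Use the coordinates $\zeta=(z,y,w)$ with $w=x-z$. For $\sigma\in[0,1]$, define
$$\Phi_{n,\sigma}(\zeta)=f_n(z)+\langle y,w\rangle+g_n(z+\sigma w).$$
System (10) at $s=1$ reads $\dot\zeta=-E\nabla\Phi_{n,1}(\zeta)$, for a positive definite matrix $E$ that depends only on $\omega$. We deform it through
$$\dot\zeta=-\big((1-\sigma)I+\sigma E\big)\nabla\Phi_{n,\sigma}(\zeta). \tag{14}$$
Along (14) we have $\frac d{dt}\Phi_{n,\sigma}\le-\kappa\|\nabla\Phi_{n,\sigma}\|\,\|\dot\zeta\|$, with $\kappa>0$ independent of $n$ and $\sigma$. Moreover,
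$$\nabla\Phi_{n,\sigma}=\big(\nabla f_n(z)+\nabla g_n(z+\sigma w),\ \ w,\ \ y+\sigma\nabla g_n(z+\sigma w)\big).$$
The equilibria are therefore the points $(z,-\sigma\nabla g_n(z),0)$ with $z\in\operatorname{crit}h_n$. The value of $\Phi_{n,\sigma}$ there is $h_n(z)$.

*An energy estimate.* Let $Y_i=W_i\times B(0,\tau+2)\times B(0,1)$. We claim that there is $\gamma>0$ such that, for all large $n$ and all $\sigma$ and $i$,
$$\|\nabla\Phi_{n,\sigma}\|\ge\gamma\quad\text{within distance }\gamma\text{ of }\operatorname{bdry}Y_i .$$
If not, there is a sequence of points, with $n\to\infty$ and gradients tending to zero, that converges to a point $(z,y,w)$ of some $\operatorname{bdry}Y_i$. The formula for the gradient and (8) give $w=0$, $\|y\|\le\tau$ and $z\in Z\cap W_i=Z_i$. Such a point is interior to $Y_i$, a contradiction.

Put $\alpha=\kappa\gamma^2$. An orbit of (14) that joins two equilibria and meets $\operatorname{bdry}Y_i$ travels a length at least $\gamma$ in the region of the claim. Hence $\Phi_{n,\sigma}$ drops by at least $\alpha$ along it.

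Now fix $n$ large enough that the claim holds and that $-\nabla h_n$ computes every $P(L,W_i)$. By (9) and uniform convergence on $N$, we may also assume that each $z\in\operatorname{crit}h_n\cap N$ lies in some $\operatorname{int}W_i$ and satisfies $|h_n(z)-v_i|\le\alpha/3$.

*The local polynomials.* A complete orbit of (14) in $Y_i$ joins two equilibria whose values differ by at most $2\alpha/3$. It therefore avoids $\operatorname{bdry}Y_i$, so $Y_i$ is isolating for all $\sigma$. At $\sigma=0$, the flow is the product of $\dot z=-\nabla h_n(z)$ with the hyperbolic linear flow $\dot y=-w$, $\dot w=-y$. By (C1) and (C2), the set $M_i=\operatorname{Inv}Y_i$ at $\sigma=1$ has polynomial $T^dP(L,W_i)$.

*The Morse decomposition.* By (11), $M_i\subset\operatorname{Inv}\mathcal X$. Consider a complete orbit in $\mathcal X$ that lies in no $M_i$. It runs from an equilibrium in some $M_i$ to an equilibrium in some $M_j$, and it meets $\operatorname{bdry}Y_i$. Its drop is at least $\alpha$, so $v_i-v_j\ge\alpha/3>0$. After ordering the $M_i$ by the values $v_i$, we apply (C3) with (12) and divide by $T^d$. This proves (iii).

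**Step 6: the semialgebraic case.** If $L_1$ and $L_0$ are semialgebraic, then $L_1$, $L_0$ and $L$ are path differentiable. The set $Z$ is compact and relatively open in the semialgebraic set $\{0\in\partial L_1+\partial L_0\}$. It is therefore a finite union of connected components of that set.

Any two points of a component are joined within it by a semialgebraic arc, which has a Lipschitz parametrization $z$. For almost every $t$, choose $\xi_j\in\partial L_j(z(t))$ with $\xi_1+\xi_0=0$. Then $\frac d{dt}L(z)=\langle\xi_1+\xi_0,\dot z\rangle=0$. So $L$ is constant on each component. ∎

### B.2 Proofs of Section 2.2

Put $D=\{\|\nabla L_1\|\le\tau\}$.

**Lemma 3 (Sheets).** *Assume (1) and $\tau\le c$.*

*(a) Let $\theta_0\in D\cap K$, $y_0=\nabla L_1(\theta_0)$ and $y_1\in B(0,\tau)$, and suppose that $\|y_1-y_0\|/\delta<\operatorname{dist}(\theta_0,\operatorname{bdry}K)$. Then there is a unique continuous curve $z:[0,1]\to\operatorname{int}K$ with*
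$$z(0)=\theta_0,\qquad\nabla L_1(z(t))=y_0+t(y_1-y_0).$$
*Its length is at most $\|y_1-y_0\|/\delta$.*

*(b) Let $\hat\theta_1\in\operatorname{crit}L_1\cap K$ satisfy $\operatorname{dist}(\hat\theta_1,\operatorname{bdry}K)>\tau/\delta$. Then $\Sigma(\hat\theta_1)$ is compact, open in $D$ and contained in $B(\hat\theta_1,\tau/\delta)$. Moreover, $\nabla L_1$ maps it bijectively onto $B(0,\tau)$.*

*Proof.* Let $\Omega$ be the open set of points of $\operatorname{int}K$ where $\nabla^2L_1$ is invertible. It contains $D\cap\operatorname{int}K$ by (1). On $\Omega$, the map $\nabla L_1$ is a local $C^1$ diffeomorphism.

(a) Lifts of the segment to $\Omega$ exist locally and are unique. A lift lies in $D\cap K$, so by (1) its speed is at most $\|y_1-y_0\|/\delta$. A lift defined on $[0,t_*)$ with $t_*\le1$ therefore has a limit at $t_*$. This limit lies in $D$ and in $B(\theta_0,\|y_1-y_0\|/\delta)\subset\operatorname{int}K$, hence in $\Omega$. The lift thus extends to $[0,1]$.

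(b) For $y\in B(0,\tau)$, let $\phi(y)$ be the endpoint of the lift of $t\mapsto ty$ that starts at $\hat\theta_1$. Then $\nabla L_1(\phi(y))=y$ and $\|\phi(y)-\hat\theta_1\|\le\tau/\delta$.

The map $\phi$ is continuous. Indeed, the lift is a concatenation of finitely many pieces, each given by a local inverse of $\nabla L_1$, and consecutive inverses agree near the junction points. For $y'$ close to $y$, the same inverses lift $t\mapsto ty'$. By uniqueness, $\phi$ coincides near $y$ with the last of them.

Hence $\phi(B(0,\tau))$ is compact and connected. It is also open in $D$. Indeed, if $\theta\in D$ is close to $\phi(y)$, then $\phi(\nabla L_1(\theta))$ is close to $\phi(y)$ and has the same gradient as $\theta$. By local injectivity it equals $\theta$. So $\phi(B(0,\tau))$ is the component $\Sigma(\hat\theta_1)$. ∎

**Proof of Theorem 1.** By Lemma 3(b), each sheet lies in $B(\hat\theta_1,\tau/\delta)\subset K$ and contains exactly one critical point of $L_1$. Distinct stereotypes therefore have disjoint sheets.

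Let $\hat\theta\in\operatorname{crit}L\cap K$. Then $-\nabla L_1(\hat\theta)\in\partial L_0(\hat\theta)$, so $\hat\theta\in D$. By (3) and Lemma 3(a) with $y_1=0$, a curve in $D\cap K$ joins $\hat\theta$ to a critical point of $L_1$. Thus the clusters cover $\operatorname{crit}L\cap K$.

Now fix $\hat\theta_1$, of index $k$, with sheet $\Sigma$. The Hessian of $L_1$ is invertible on the connected set $\Sigma$, so it has index $k$ throughout. For small $r>0$, the compact set $N=\Sigma+B(0,r)$ has three properties:

- $N\cap D=\Sigma$, because $\Sigma$ is compact and $D\setminus\Sigma$ is closed.
- $N\subset B(\hat\theta_1,\tau/\delta+r)\subset K$. By (2), $L_0$ is $\tau$-Lipschitz on this ball, hence on $N$.
- $\nabla^2L_1$ is invertible and has index $k$ on $N$.

For $\|y\|\le\tau$, the tilt $L_1-\langle y,\cdot\rangle$ has exactly one critical point in $N$, and that point lies in $\Sigma\subset\operatorname{int}N$. By Lemma 2, $N$ is $\tau$-isolating for $L_1$. By (C2), $P(L_1,N)=T^k$.

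Since $\operatorname{crit}L\cap N\subset D\cap N=\Sigma$, the set $\mathcal C$ of Theorem 2 is the cluster of $\hat\theta_1$. Theorem 2 shows that it is compact and nonempty, and gives (ii) and (iii).

To prove (iv), let $\theta\in\mathcal C$. The matrices $\nabla^2L_1(\theta)+s\nabla^2L_0(\theta)$ are invertible for all $s\in[0,1]$, because $\Delta(\theta)<1$. So $\theta$ is nondegenerate of index $k$. Relation (4) becomes $|\mathcal C|\,T^k=T^k+(1+T)Q(T)$, and setting $T=-1$ gives $|\mathcal C|=1$.

To prove (i), choose $\tau'$ with $\tau<\tau'<\min_{\operatorname{bdry}N}\|\nabla L_1\|$. Let $\theta$ minimize $L$ on the compact set
$$N'=N\cap\{\|\nabla L_1\|\le\tau'\}\subset\operatorname{int}N .$$
Suppose that $\|\nabla L_1(\theta)\|=\tau'$, and put $\theta_t=\theta-t\nabla L_1(\theta)$. Since $\nabla^2L_1(\theta)$ is positive definite, $\|\nabla L_1(\theta_t)\|^2$ has a negative derivative at $t=0$. Hence $\theta_t\in N'$ for small $t>0$. On the other hand,
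$$L(\theta_t)-L(\theta)\le-t\,\tau'(\tau'-\tau)+o(t)<0,$$
a contradiction. So $\theta$ is interior to $N'$. It is a local minimizer of $L$, and thus belongs to $\mathcal C$. ∎

**Proof of Corollary 1.** The first claim follows from the partition into nonempty clusters. The second follows from Theorem 1(iv), since a nondegenerate critical point is a local minimizer exactly when its index is zero. ∎

**Proof of Proposition 1.** For (a)–(c), take $d=1$ and, unless stated otherwise, $K=\mathbb R$.

(a) Let $L_1'$ be smooth, strictly increasing, equal to $\delta\theta$ on $[-c/\delta,c/\delta]$, and such that $|L_1'|<\tau$ everywhere. Then (1) holds. With $L_0(\theta)=\tau\theta$, we have $L'>0$ everywhere.

(b) Take $L_1=\delta\theta^2/2$ and $L_0=\tau\theta$. The only critical point of $L$ is $-\tau/\delta$. If $K=[-r,r]$ with $r<\tau/\delta$, then $K$ contains the stereotype, at distance $r$ from its boundary, but no critical point of $L$.

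(c) Take $L_1=\delta\theta^2/2$. Choose a smooth $L_0$ with $|L_0'|\le\tau$, $|L_0''|\le\delta$, and $L_0'(\theta)=-\delta\theta$ near $0$. The cluster then contains an interval.

(d) We use [18, Lemma 8.2]. For each $0\le j<d$, it provides a smooth $\psi_j:\mathbb R^d\to\mathbb R$ that equals the coordinate $u_1$ outside a compact set and has exactly two critical points. These are nondegenerate, with indices $j$ and $j+1$. Let $C$ bound the gradients of all the functions $\psi_j-u_1$.

Write $Q=\sum_jq_jT^j$. For each $j$, choose $q_j$ points $\theta_*\neq\hat\theta_1$ in the interior of $\Sigma(\hat\theta_1)$, all distinct. Take them so close to $\hat\theta_1$ that $2C\|\nabla L_1(\theta_*)\|\le\tau$ and $\operatorname{dist}(\theta_*,\operatorname{bdry}K)>\tau/\delta$.

Near each $\theta_*$, complete $u_1=L_1-L_1(\theta_*)$ with affine functions to obtain $C^2$ coordinates $u$ centered at $\theta_*$. Choose them so that their Jacobian at $\theta_*$ is $\|\nabla L_1(\theta_*)\|$ times an orthogonal matrix. Define
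$$L_0=\epsilon\,\psi_j(u/\epsilon)-u_1\quad\text{near }\theta_*,$$
and let $L_0$ vanish elsewhere.

For small $\epsilon$, the pieces have disjoint supports that avoid $\hat\theta_1$. Also $\|\nabla L_0\|\le\tau$, and (3) holds. Near $\theta_*$ we have $L=L_1(\theta_*)+\epsilon\psi_j(u/\epsilon)$. Each $\theta_*$ therefore adds $T^j+T^{j+1}$ to the left side of (4), while $\hat\theta_1$ contributes $T^k$. ∎

### B.3 Proof of Corollary 2

Let $\|y\|\le\tau$, and let $z:\mathbb R\to N$ satisfy $\dot z=y-\xi$ with $\xi(t)\in\partial L_1(z(t))$ almost everywhere. It suffices to show that $\operatorname{dist}(z(0),S)<R$. If $m(z(0))\le\sqrt2\,\tau$, this follows from (6) and (7).

Otherwise, let $I\ni0$ be the maximal interval on which $m(z(t))>\sqrt2\,\tau$. It is open, because $m$ is lower semicontinuous. Almost everywhere on $I$,
$$2\langle\xi,\xi-y\rangle=\|\xi\|^2-\|y\|^2+\|\xi-y\|^2\ge\tau^2+\|\dot z\|^2\ge2\tau\|\dot z\| .$$
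By path differentiability,
$$\tfrac d{dt}L_1(z)\le-\tau\|\dot z\|\le-(\sqrt2-1)\tau^2 .$$
Since $L_1$ is bounded on $N$, the interval $I$ is bounded. At its endpoints $m\le\sqrt2\,\tau$. By (6), $L_1$ drops by at most $2b(\sqrt2\,\tau)$ over $I$, so the arc $z(I)$ has length at most $2b(\sqrt2\,\tau)/\tau$.

Hence $z(0)$ is within $b(\sqrt2\,\tau)/\tau$ of an endpoint of the arc, and that endpoint is within $a(\sqrt2\,\tau)$ of $S$. By (7), $N$ is $\tau$-isolating. Theorem 2 gives $m\le\tau$ on $\mathcal C$, so $\mathcal C$ lies within $a(\tau)$ of $S$.

Now let $L_1$ be semialgebraic, and let $S$ be a compact component of $\operatorname{crit}L_1$. As in Step 6 of Appendix B.1, $L_1$ takes a constant value $v$ on $S$. There are finitely many components, so $N\cap\operatorname{crit}L_1=S$ for small $R$.

The nonsmooth Łojasiewicz inequality [2] provides $\vartheta\in(0,1)$ and $C',\epsilon>0$ such that
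$$|L_1(\theta)-v|^{\vartheta}\le C'm(\theta)\quad\text{whenever }\theta\in N\text{ and }|L_1(\theta)-v|\le\epsilon .$$
After shrinking $R$, this holds on all of $N$. It gives the function $b$, with $1+\nu=1/\vartheta$.

Finally, consider the function
$$s\mapsto\sup\{\operatorname{dist}(\theta,S):\ \theta\in N,\ m(\theta)\le s\}.$$
It is bounded and semialgebraic. It tends to $0$ as $s\to0$, by compactness of $N$ and lower semicontinuity of $m$. It is therefore bounded by $Cs^\mu$ for some $C,\mu>0$, which gives the function $a$. ∎
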